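# A short proof of the $O(\sqrt k)$ ratio of greedy FLAC on padded Directed Steiner Tree instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Directed Steiner Tree problem (DST), a root must be connected to $k$ terminals of a weighted digraph with $n$ nodes as cheaply as possible. The main theorem of Watel and Weisser (COCOA 2014) states that their algorithm $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ is a $4\sqrt{2k}$-approximation. We show that this is false as printed: the ratio can be arbitrarily close to $k/2$. The theorem becomes true if the input is first padded with $n+k$ nodes, which is always possible and preserves the optimum. With this preprocessing, the unchanged algorithm has ratio $2\sqrt k$ and still runs in time $O(n^3k^2)$. The proof is self-contained. It replaces the height reduction theorem by one telescoping sum.

**Keywords:** Directed Steiner Tree, Approximation algorithm, Greedy algorithm, Height reduction

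## 1 Introduction

Steiner problems ask for a cheapest network joining prescribed nodes. This note concerns the rooted version in directed graphs.

**Problem 1 (DST).** An instance $\mathcal I=(G,r,X,\omega)$ consists of a digraph $G=(V,A)$ with $n$ nodes and $m$ arcs, costs $\omega\ge 0$ on the arcs, a root $r$, and a set $X\subseteq V\setminus\{r\}$ of $k$ terminals reachable from $r$. The goal is a cheapest directed tree rooted at $r$ that contains $X$. Its cost is denoted by $\omega^*$.

Charikar *et al.* [3], building on Zelikovsky [4], obtained a polynomial $O(k^\varepsilon)$-approximation for every fixed $\varepsilon>0$. Recent preprints exclude a polylogarithmic ratio in polynomial time, under hypotheses on the complexity of satisfiability [7, 8]. The algorithm of [3] is greedy and works with distances rather than with the original arcs.

**Definition 1.** *Write $d(u,v)$ for the distance from $u$ to $v$ in $G$. The* shortest paths instance *$\mathcal I^{\triangleright}$ has the same nodes, root and terminals as $\mathcal I$, and an arc $(u,v)$ of cost $d(u,v)$ for all $u\neq v$. Arcs of infinite cost are treated as absent.*

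Watel and Weisser [1] proposed a fast greedy algorithm, $\mathrm{Greedy}_{\mathrm{FLAC}}$, based on a flow process called FLAC. They write $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ for the algorithm that runs it on $\mathcal I^{\triangleright}$ and expands the chosen arcs into shortest paths. Their Theorem 1 gives ratio $k$ for the former. Their main result, Theorem 2, claims ratio $4\sqrt{2k}$ for the latter.

Their argument has four parts: an induction over the tree returned by FLAC, a comparison with a best tree of height two, the height reduction theorem [4, 5], and a greedy covering lemma from [3]. The factor $\sqrt k$ comes from height reduction, which rebuilds an optimal tree as a shallow one; see also [6]. A recent construction of shallow trees, due to Azar, Panigrahi and Vardi [7], cuts a depth-first tour into intervals and attaches groups of terminals to their lowest common ancestors.

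**Our results.** Theorem 2 of [1] cannot be proved verbatim, because it is false. Its proof assumes that certain arcs entering terminals are kept once they are full, whereas FLAC may discard them. We give instances on which the ratio then tends to $k/2$, however ties are broken.

We prove the theorem with one correction: the input is padded before the algorithm is run. The corrected statement covers every instance and every tie-breaking rule. It has a smaller constant and the same time bound. Table 1 lists the results.

| Algorithm | Ratio stated in [1] | Worst-case ratio proved here | Time |
|---|---|---|---|
| $\mathrm{Greedy}_{\mathrm{FLAC}}$ | $k$ | at most $k$ | $O(nmk^2)$ |
| $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ | $4\sqrt{2k}$ | between $k/2$ and $k$ | $O(n^3k^2)$ |
| $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ after padding | not considered | at most $2\sqrt k$ | $O(n^3k^2)$ |

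Table 1: Stated and proved guarantees.

These statements concern the algorithm defined in [1]. The abstract of the journal version [2] also announces an $O(\sqrt k)$ ratio, but we have not examined its full text.

There are two simplifications. Lemma 1 replaces the induction of [1, Lemma 4] by a direct count. Lemma 3 obtains the factor $\sqrt k$ from the identity $a^2-b^2=(a-b)(a+b)$. It does not cut the optimal tree into pieces, group its terminals or balance a parameter. We have not seen this argument elsewhere.

The other ideas are known. FLAC and its implementation are from [1], in the tradition of Wong's dual ascent [9]. The padding uses the standard devices of pendant terminals and a layer of copied nodes. Inequality (2) below has the form of the dual constraint for facility location, whose link with greedy star selection is used by Jain *et al.* [10]. The final summation is the usual one for greedy covering [11, 3]. No proof below depends on a cited result.

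Section 2 describes the algorithm and proves the upper bounds. Section 3 checks the running time, and Section 4 gives the counterexample.

## 2 The algorithm

### 2.1 Finding a partial solution

We restate FLAC [1, Algorithm 3] in continuous time. Its input is an instance with a nonempty terminal set $Y$.

Every arc is *open*, *saturated* or *marked*. At time $0$ all arcs are open and empty. The saturated arcs form a graph $G_{SAT}$. A terminal $y\in Y$ *feeds* an open arc $(u,v)$ if $G_{SAT}$ contains a path from $v$ to $y$, possibly with no arcs. An open arc receives one unit of water per unit of time from each terminal that feeds it.

As soon as a fed arc $(u,v)$ holds an amount equal to its cost, it is *processed* as follows. Simultaneous arcs are taken one at a time, in any order.

1. If $u=r$, the arc becomes saturated and FLAC stops.
2. Otherwise, if adding the arc would make $G_{SAT}$ *degenerate*, the arc becomes marked. Degenerate means containing a cycle, or two distinct paths from some node to some terminal.
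3. Otherwise the arc becomes saturated.

A processed arc never changes status again. Let $\tau$ be the stopping time. FLAC returns the union $T_0$ of the saturated paths from $r$ to $Y$.

$\mathrm{Greedy}_{\mathrm{FLAC}}$ starts with $Y=X$. It calls FLAC, buys $T_0$, removes the terminals of $T_0$ from $Y$, and repeats until $Y$ is empty. The purchased arcs contain a feasible tree.

Call a node *wet* if it has a path to $Y$ in $G_{SAT}$, and *dry* otherwise. Both ends of a saturated arc are wet, so a dry node is isolated in $G_{SAT}$. Hence *adding an arc that leaves a dry node never creates a degeneracy*. This has two consequences.

First, the tail of a processed arc is wet afterwards. So, unless FLAC has stopped, the tail of an arc $a$ is wet at most $\omega(a)$ time units after its head. Following a shortest path backwards from a terminal, we see that FLAC stops and that

$$\tau\le d(r,y)\qquad\text{for all }y\in Y. \tag{1}$$

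Second, $r$ is dry until the last step, so the final $G_{SAT}$ is not degenerate. Thus $T_0$ is a tree. It contains a terminal, since the last arc was fed.

### 2.2 The density

The *density* of a tree is its cost per terminal covered. The stopping time bounds the density of $T_0$.

**Lemma 1.** *The cost of $T_0$ is at most $\tau\,|Y\cap T_0|$.*

*Proof.* Suppose that $y$ feeds an arc $a$ of $T_0$ at some moment. The saturated path from the head of $a$ to $y$ remains until the end. So $y\in T_0$, and the unique path from $r$ to $y$ in the final $G_{SAT}$ ends with $a$ followed by this path. At the moment considered, $a$ is therefore the last unsaturated arc on the path from $r$ to $y$.

It follows that each terminal of $T_0$ feeds at most one arc of $T_0$ at a time, and other terminals feed none. So $T_0$ receives at most $\tau\,|Y\cap T_0|$ units of water, and this fills all its arcs. □

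**Theorem 1** (see [1, Theorem 1]). *$\mathrm{Greedy}_{\mathrm{FLAC}}$ and $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ are $k$-approximations for DST.*

*Proof.* Distances are the same in $\mathcal I$ and $\mathcal I^{\triangleright}$, so (1) gives $\tau\le\omega^*$ in every call. By Lemma 1, each algorithm pays at most $\omega^*$ per terminal. □

### 2.3 Approximation ratio of $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ after padding

We first delete the arcs entering $r$, which no solution uses. In this subsection, $\mathcal I$ and $d$ refer to the resulting instance.

**Definition 2.** *The* padded instance *$\mathcal I_+$ is obtained from $\mathcal I$ by adding*

- *for each $x\in X$, a node $x'$ and an arc $(x,x')$ of cost $0$;*
- *for each $v\in V$, a node $\hat v$, an arc $(r,\hat v)$ of cost $d(r,v)$, and arcs $(\hat v,x')$ of cost $d(v,x)$ for all $x\in X$.*

*Its terminals are the $k$ nodes $x'$.*

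A solution of $\mathcal I$ extends to $\mathcal I_+$ at no cost. Conversely, a solution of $\mathcal I_+$ *projects* to a solution of $\mathcal I$ of no greater cost: identify $x'$ with $x$ and $\hat v$ with $v$, replace the new arcs by shortest paths, and extract a tree. The two instances thus have the same optimum.

Consider one call of FLAC on $\mathcal I_+^{\triangleright}$. Let $\tau$ be its stopping time, and let $Y$ now denote the set of $x\in X$ for which $x'$ is uncovered when the call starts. For $x\in Y$ and $v\in V$, put

$$g_x(v)=\max\{0,\ \tau-d(v,x)\}.$$

**Lemma 2.** *For every $v\in V$,*

$$\sum_{x\in Y}g_x(v)\le d(r,v). \tag{2}$$

*Proof.* We may assume that $d(r,v)$ is finite. No arc of $\mathcal I_+$ enters $r$ or leaves a node $x'$. Hence passing to $\mathcal I_+^{\triangleright}$ changes neither the arcs incident with $\hat v$ nor their costs.

Let $x\in Y$ with $d(v,x)<\tau$. The arc $(\hat v,x')$ is fed by $x'$ alone, so it is processed at time $d(v,x)$. At that time $(r,\hat v)$ is still open, so no saturated arc enters $\hat v$. Also, no arc leaves $x'$. The only path created by adding $(\hat v,x')$ is therefore the arc itself, and there is no other path from $\hat v$ to $x'$. So the arc becomes saturated.

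From then until time $\tau$, the terminal $x'$ feeds $(r,\hat v)$ and supplies $g_x(v)$ units to it. That arc holds at most $d(r,v)$ units. □

The next lemma uses nothing about FLAC.

**Lemma 3.** *If a nonempty set $Y\subseteq X$ and a number $\tau\ge0$ satisfy (2) for all $v\in V$, then $\tau\le\omega^*/\sqrt{|Y|}$.*

*Proof.* Let $T^*$ be an optimal tree of $\mathcal I$ and let $x\in Y$. We have $g_x(x)=\tau$, and (2) at $v=r$ gives $g_x(r)=0$. For every arc $(u,v)$, the triangle inequality gives $g_x(v)-g_x(u)\le\omega(u,v)$. Summing along the path $P_x$ from $r$ to $x$ in $T^*$, and using $g_x\ge 0$, we get

$$\tau^2=\sum_{(u,v)\in P_x}\bigl(g_x(v)^2-g_x(u)^2\bigr)\le\sum_{(u,v)\in T^*}\omega(u,v)\bigl(g_x(u)+g_x(v)\bigr).$$

Now sum over $x\in Y$ and apply (2):

$$|Y|\,\tau^2\le\sum_{(u,v)\in T^*}\omega(u,v)\bigl(d(r,u)+d(r,v)\bigr)\le(\omega^*)^2 .$$

For the last inequality, the term of an arc $a=(u,v)$ is at most $\omega(a)^2+2\sum_b\omega(a)\omega(b)$, where $b$ ranges over the arcs of $T^*$ between $r$ and $u$. As $a$ varies, these are distinct terms in the expansion of $\bigl(\sum_{a\in T^*}\omega(a)\bigr)^2$. □

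**Theorem 2.** *For every instance $\mathcal I$, running $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ on the padded instance $\mathcal I_+$ and projecting the result gives a solution of $\mathcal I$ of cost at most $2\sqrt k\,\omega^*$, and hence at most $4\sqrt{2k}\,\omega^*$.*

*Proof.* Suppose that a call starts with $q$ uncovered terminals and covers $p$ of them. By Lemmas 1, 2 and 3, its tree costs at most

$$p\tau\le\frac{p\,\omega^*}{\sqrt q}\le\sum_{j=q-p+1}^{q}\frac{\omega^*}{\sqrt j}.$$

The ranges of $j$ for the successive calls partition $\{1,\dots,k\}$. The total cost is therefore at most $\omega^*\sum_{j=1}^k j^{-1/2}\le2\sqrt k\,\omega^*$. Expanding arcs into paths and projecting do not increase it. □

*Remark 1.* Lemma 3 also applies to greedy selection of two-level trees, as in [3]. Let $\tau$ be the minimum of $\bigl(d(r,v)+\sum_{x\in S}d(v,x)\bigr)/|S|$ over all nodes $v$ and nonempty sets $S\subseteq Y$. Taking $S=\{x\in Y: d(v,x)<\tau\}$ shows that (2) holds. So repeatedly buying the paths of a minimizing pair $(v,S)$ is also a $2\sqrt k$-approximation.

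## 3 Implementation

For completeness we verify the time bounds, using the bookkeeping of [1, Section 3].

For each node $v$, store the set $Y_v$ of terminals it reaches in $G_{SAT}$ as a Boolean array. Store also its open entering arcs, sorted by cost. These arcs have always been fed by the same terminals, so one number records the content of all of them. A scan of the nodes then finds the next arc $(u,v)$ to process and advances the clock in time $O(n)$.

Let $U$ be the set of nodes having a saturated path to $u$, including $u$ itself. These paths are unique, because $u$ is isolated or wet and $G_{SAT}$ is not degenerate. A backward search therefore finds $U$ in time $O(n)$. Adding $(u,v)$ creates a degeneracy exactly when $Y_w\cap Y_v\ne\emptyset$ for some $w\in U$; a cycle corresponds to $v\in U$. If there is no such $w$, we add $Y_v$ to $Y_w$ for every $w\in U$. The test and the update take time $O(nk)$.

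There are at most $k$ calls, and each processes at most $m$ arcs. So $\mathrm{Greedy}_{\mathrm{FLAC}}$ takes time $O(nmk^2)$. Both $\mathcal I^{\triangleright}$ and $\mathcal I_+^{\triangleright}$ have at most $3n$ nodes. Building either one and converting its solution back takes time $O(n^3)$. Thus $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ takes time $O(n^3k^2)$, with or without padding.

## 4 Performance without padding

**Theorem 3.** *For every $k\ge3$ and $\varepsilon>0$, there is an instance with $k$ terminals on which $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$, without padding, has ratio greater than $k/2-\varepsilon$ under every tie-breaking rule. In particular, it is not a $4\sqrt{2k}$-approximation for any $k>128$.*

*Proof.* Let $M>3$. The nodes are $r,v,w$ and the terminals $y_1,y_2,x_1,\dots,x_{k-2}$. The arcs, for all $i$ and $j$, are as follows.

| Arc | $(v,y_j)$ | $(w,x_i)$ | $(w,v)$ | $(v,x_i)$ | $(r,x_i)$ | $(r,v)$ | $(r,w)$ |
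|---|---|---|---|---|---|---|---|
| Cost | $1$ | $1$ | $2$ | $3$ | $M$ | $2M$ | $kM$ |

Each arc is the unique shortest path between its ends. The only further arcs of finite cost in $\mathcal I^{\triangleright}$ are $(w,y_j)$, of cost $3$, and $(r,y_j)$, of cost $2M+1$. Serving every terminal through $v$ shows that $\omega^*\le2M+3k$.

Consider a call in which $y_1$, $y_2$ and at least one $x_i$ are uncovered. A covered $x_i$ stays dry and plays no role, so below $i$ ranges over the uncovered ones.

- At time $1$, the arcs $(v,y_j)$ and $(w,x_i)$ become saturated.
- At time $2$, the arc $(w,v)$ is full, having been fed by $y_1$ and $y_2$ since time $1$. It becomes saturated.
- At time $3$, the arcs $(w,y_j)$ and $(v,x_i)$ are full. Each would give $w$ a second path to a terminal, so all are marked. Afterwards only arcs leaving $r$ are fed.
- At time $M$, the arcs $(r,x_i)$ are full. No other arc leaving $r$ is full: $(r,v)$ holds $2(M-1)$, $(r,w)$ holds at most $k(M-1)$, and $(r,y_j)$ holds $M$.

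The call therefore returns a single arc $(r,x_i)$. The first $k-2$ calls buy all these arcs, at cost $(k-2)M$. Reaching $y_1$ costs at least $2M$ more. The ratio is at least $kM/(2M+3k)$, which tends to $k/2$ as $M$ grows. Finally, $k/2>4\sqrt{2k}$ exactly when $k>128$. □

*Remark 2.* The faulty step in [1] is in the proof of Lemma 6. It deduces from Lemma 2 of that paper that the arcs $(v,x_i)$ of a best two-level tree are saturated. That lemma only shows that they are saturated or marked. In the example they are marked, because of a node $w$ that belongs to no good solution. Padding supplies a copy $\hat v$ whose only predecessor is the root, so no such node can interfere with it.

## 5 Conclusion and perspectives

As defined in [1], $\mathrm{Greedy}_{\mathrm{FLAC}}^{\triangleright}$ has worst-case ratio $\Theta(k)$. After padding, its ratio is at most $2\sqrt k$. The proof needs two facts about the flow: a terminal feeds at most one arc of the returned tree at a time, and the arcs $(r,\hat v)$ do not overflow. A telescoping sum over an optimal tree then bounds the stopping time. The experimental findings of [1] are unaffected by the counterexample.

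It would be interesting to know whether higher powers of $g_x$ can replace height reduction in the same way for the $O(k^{1/\ell})$-approximations of [3] with $\ell\ge3$.
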